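# The memory cost of unknown heteroscedasticity in online nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a smooth function and its derivatives can be reconstructed in one pass, with $B$ bits of memory, when the noise level is unknown and changes rapidly. The function lies in a known periodic Sobolev ball, the $N$ design points are uniform, and the noise is Gaussian. The noise level is constant on each of $K$ equal cells, and the levels are drawn independently from a law $G$. For every $G$ and $K$ satisfying explicit polynomial bounds on the number of cells and the range of the levels, we find the minimax risk for all $B$ up to logarithmic factors. One deterministic algorithm attains it without knowing $G$. The formula shows that finding the precise cells can require polynomially more memory than storing them. For fixed known $G$, and memory sufficient for the reconstruction itself, we also find exact minimax constants. When $B/K\to0$ the constant is governed by the Fisher information of the scale mixture, and when $B/K\to\infty$ it is the known-variance constant.

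**Keywords:** heteroscedasticity; online reconstruction; weight coefficients; memory lower bound; Pinsker constant

**Mathematics Subject Classification:** 62G08, 62C20, 68W27

## 1. Introduction

We consider observations that arrive one at a time from the model

$$y=f(x)+\sigma(x)\varepsilon,\tag{1.1}$$

where $x$ is uniform on $[0,1]$ and $\varepsilon$ is an independent standard Gaussian variable. The task is to reconstruct $f$ and its derivatives without keeping the data.

Building on [2], Hu [1] treated this problem by a weighted penalized spline that stores about $N^{1/5}$ numbers. The weights are motivated by feasible generalized least squares, but they are computed from a known $\sigma$. In the examples of [1], $\sigma$ oscillates much faster than $f$. A table of weights is then much larger than the reconstruction. Can a small memory still obtain the benefit of weighting when $\sigma$ must be learned?

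Without a memory constraint, learning the weights is asymptotically free. Carroll [3] and Robinson [4] proved this for linear models, and sharp nonparametric results are given in [5, 6]. Estimation of a common mean from many groups with unknown variances goes back to Neyman and Scott [7]. If each variance occurs only once, it cannot be learned, and precise observations must be recognized by their residuals [8–10].

For nonparametric regression with limited memory, the lower bounds of [11–13] reflect the cost of representing the answer. Wu, Wang and Deng [14] found an additional logarithmic cost of computing it in the Gaussian mean problem. These results do not measure the cost of the weights.

We determine that cost when $\sigma(x)$ takes independent values with law $G$ on $K$ equal cells. For $\sigma\sim G$, put

$$G(t)=\mathbb P(\sigma\le t),\qquad H(t)=\mathbb E\min(1,t/\sigma),\qquad q(t)=G(t)/H(t).$$

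Roughly, $H(t)$ is the probability of a residual smaller than $t$, and $q(t)$ is the probability that such a residual comes from a cell with $\sigma\le t$. Define

$$J_B=\sup_{t>0}\frac1{t^2}\min\left\{G(t),\ G(t)q(t)+\frac BK\min\Big(1,\frac NKq(t)\Big)\right\}.\tag{1.2}$$

Under condition (2.2) on $K$ and the support of $G$, Theorem 3 states that the minimax squared error for the $r$th derivative over a periodic Sobolev ball of order $s$ is

$$(NJ_B)^{-2(s-r)/(2s+1)}+B^{-2(s-r)}$$

up to logarithmic factors. In (1.2), the term $Gq$ is available from residuals alone, $B/K$ limits how many cells can be remembered, and $Nq/K$ limits how many can be found. Theorem 4 gives exact constants for fixed $G$.

The main difficulty is the lower bound. An algorithm need not store weights. It may instead hold observations, or sketches of them, and weight them when later data reveal their precision. We use the symmetry of the noise to cover all such strategies.

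Several ingredients are borrowed. Fisher information of compressed data is used in [15]. The closest argument is that of Lyu and Huang [16] for entropy estimation, who disclose hidden variables after the pass and bound the Fisher information block by block. Lemma 5 follows ideas from distributed data processing inequalities [17] and the streaming information cost of [18], and is related to the needle problem [19]. Lemma 6 is the standard route to Pinsker's bound [20–22].

Section 2 states the problem and the algorithm. Section 3 proves the matching error bounds. Section 4 identifies the optimal weights and exact constants. Sections 5 and 6 give an example and an application, and Section 7 concludes.

## 2. Problem statement and algorithm design

### 2.1. The reconstruction problem

Let $\phi_1=1,\phi_2,\dots$ be the real trigonometric basis of $L^2(0,1)$, with norm $\|\cdot\|$. Put $\omega_1=1$ and $\omega_k=2\pi\lfloor k/2\rfloor$ for $k\ge2$. Fix $Q>0$ and integers $0\le r<s$, and set

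$$\mathcal F=\Big\{\sum_k\theta_k\phi_k:\ \sum_k\omega_k^{2s}\theta_k^2\le Q\Big\},\qquad \gamma=\frac{2(s-r)}{2s+1}.$$

Write $\mathcal V_M$ for the span of $\phi_1,\dots,\phi_M$ and $\Pi_M$ for the projection onto it.

On the $j$th cell $[(j-1)/K,j/K)$ let $\sigma(x)=\sigma_j$. The $\sigma_j$ are drawn once, independently from $G$, and are not revealed. Given them, $(x_i,y_i)_{i\le N}$ are independent observations from (1.1). The cell of $x_i$ is denoted by $j_i$.

A *$B$-bit algorithm* has states $S_i\in\{0,1\}^B$, where $S_i$ is a measurable function of $(i,S_{i-1},x_i,y_i)$. Its output $\widehat f_r$ is a function of $S_N$. These functions may depend on all the parameters, including $G$, and on an independent random string. Only memory kept between observations is counted. Define

$$\mathcal R_N(B)=\inf_{B\text{-bit algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\widehat f_r-f^{(r)}\|^2,\tag{2.1}$$

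where the expectation includes the $\sigma_j$.

Write $\ell=\ln N$, $m=N/K$, $\rho=B/K$ and $M_0=N^{1/(2s+1)}$. The law $G$ may depend on $N$. Our assumption is that, for a fixed $\eta>0$,

$$K\le N^{1-\eta},\qquad \tau\le\sigma\le1\ \text{ a.s.},\qquad\text{where }\ \tau^2=N^\eta\Big(\frac{M_0}K+\frac{M_0^2}N\Big).\tag{2.2}$$

Informally, no single cell or observation is more accurate than the unweighted reconstruction.

Throughout, $N$ is large, and $c,C$ denote positive constants depending only on $s,Q,\eta$. The abbreviation "w.h.p." means with probability at least $1-Ce^{-c\ell^2}$, so polynomially many such events hold together.

### 2.2. Algorithm

Let $\psi_t(y)=ye^{-y^2/(2t^2)}$. Gaussian integration gives

$$\mathbb E\psi_t(d+\sigma\varepsilon)=d\,(1+\sigma^2/t^2)^{-3/2}e^{-d^2/(2(t^2+\sigma^2))}\tag{2.3}$$

for fixed $d,\sigma$. The second moments of $\psi_t(d+\sigma\varepsilon)/t$ and $\psi_t'(d+\sigma\varepsilon)$ are at most $C\min(1,t/\sigma)$.

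**Definition 1.** A *scheme* $(t,A,\kappa,a)$ consists of a union of cells $A$ and numbers $t,\kappa>0$ and $a\ge1/K$. Its *information* is $J=\kappa^2/(t^2a)$. Put

$$\lambda(x)=1_A(x)\,(1+\sigma(x)^2/t^2)^{-3/2}.$$

The scheme is *valid with mesh $h$* if $\int_A\min(1,t/\sigma(x))\,dx\le a$, and $[0,1]$ has a partition into intervals of length at most $h$ on each of which the average of $\lambda$ lies in $[\kappa/300,\kappa]$.

Given a scheme and an estimate $g$, one *update* uses $n=\lfloor N/\ell^3\rfloor$ new observations to form

$$g_+=\Pi_Mg+\sum_{k\le M}\phi_k\,\frac1{n\kappa}\sum_i\phi_k(x_i)1_A(x_i)\psi_t\big(y_i-g(x_i)\big),\tag{2.4}$$

and then projects $g_+$ onto $\mathcal F\cap\mathcal V_M$. Summands and coefficients are rounded toward zero to multiples of $N^{-10}$. This preserves $\mathcal F$, has negligible effect on the error, and leaves $O(M\ell)$ bits to store.

The algorithm also keeps an error bound $\delta$. To *refine* with a scheme means to apply the update with $M=\lceil C_1\delta^{-1/s}\rceil$, replace $\delta$ by $\frac{599}{600}\delta$, and repeat as long as

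$$\delta>\max\Big\{\big(\ell^6/(NJ)\big)^{s/(2s+1)},\ (\ell^2/B)^s\Big\}.\tag{2.5}$$

The constants $C_1,C_2,t_0$ are chosen sufficiently large.

**Algorithm 1.** Online reconstruction with learned weights.

**Require:** $N,K,B,s,Q,\eta$. **Ensure:** an estimate $g\in\mathcal F$.

1. *Pilot.* If $B<\ell^3$, return $0$. Otherwise start from $g=0$, $\delta=\sqrt Q$ and refine with $(t_0,[0,1],1,1)$. If the second term of (2.5) is the larger, return $g$. Residuals in lines 2 and 3 are taken from this $g$.

2. *Residual schemes.* Use $n$ observations to compute, for each power of two $t\in[\tau,1]$, the mean $\widehat\Lambda$ of $\psi_t'$ at the residuals and the frequency $\widehat H$ of residuals in $[-2t,2t]$. If $\widehat\Lambda\ge t\widehat H^{1/2}>0$, record $(t,[0,1],4\widehat\Lambda,C_2\widehat H)$.

3. *List schemes.* Run the following search in parallel for all powers of two $t\in[\tau,1]$ and $P,D\ge1$ with $P\le B/\ell^5$ and $PD\le K$.
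   - Divide $[0,1]$ into $P$ intervals of $\lfloor K/P\rfloor$ or $\lceil K/P\rceil$ cells. The first $D$ cells of each are *eligible*. Split the eligible cells into $\lfloor m/\ell^3\rfloor$ nearly equal batches, treated in turn.
   - For each batch, read $K$ observations and nominate every cell of the batch that gives a residual in $[-2t,2t]$. Abandon the search if the batch has more than $B/\ell^5$ nominees.
   - Read $\lceil K\ell^2\rceil$ more observations. Accept a nominee if most of its new residuals lie in $[-2t,2t]$. Keep only the first accepted cell of each interval.
   - If every interval ends with a kept cell, let $A$ be their union and record $(t,A,2P/K,P/K)$.

4. If some recorded scheme has $J\ge1$, refine with the one of largest $J$. Return $g$.

**Remark 1.** There are $O(\ell^3)$ searches, each using $O(B/\ell^4)$ bits, and a refinement uses $O(B/\ell)$ bits. Each refinement has $O(\ell)$ updates, so $O(N/\ell)$ observations are read in total. Both budgets are therefore respected.

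## 3. Error estimation

### 3.1. The upper bound

**Lemma 1.** *Let $w\ge0$, and let $\bar w$ be its piecewise average over a partition into intervals of length at most $h$. For absolutely continuous $F$,*

$$\Big|\int(w-\bar w)F\Big|\le h\,\|\bar w\|_\infty\int|F'|.$$

*If $f,g\in\mathcal F$, $\Delta=f-g$ and $\|\Delta\|\le\delta\le\sqrt Q$, then for $0\le k\le s$ and every unit vector $\chi\in\mathcal V_M$,*

$$\|\Delta^{(k)}\|\le C\delta^{1-k/s},\qquad\|\Delta\|_\infty^2\le C\delta^{2-1/s},\qquad\int|(\chi\Delta)'|\le C(M+\delta^{-1/s})\delta.$$

*Proof.* On each interval, $w\,dx$ and $\bar w\,dx$ have the same mass, at most $h\|\bar w\|_\infty$. The two integrals differ by at most this mass times the oscillation of $F$. The bound on $\Delta^{(k)}$ is Hölder's inequality for the Fourier coefficients. The other bounds follow from $\|\Delta\|_\infty^2\le\|\Delta\|^2+2\|\Delta\|\|\Delta'\|$ and $\|\chi'\|\le\pi M$. □

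**Lemma 2.** *There is $c_1>0$ with the following property. Fix the $\sigma_j$, a scheme valid with mesh $h$, and $f,g\in\mathcal F$ with $\|f-g\|\le\delta\le\sqrt Q$. Suppose that $K\le N^{1-\eta}$, that (2.5) holds, and that*

$$\delta^{2-1/s}\le c_1t^2,\qquad h\le c_1\delta^{1/s}.\tag{3.1}$$

*Then one update has error at most $\frac{599}{600}\delta$ w.h.p.*

*Proof.* For the deterministic part, put $\Delta=f-g$ and $w=\lambda/\kappa$, so that $1/300\le\bar w\le1$. By (2.3),

$$\Pi_Mf-\mathbb Eg_+=\Pi_M[(1-w)\Delta+e],\qquad|e|\le w|\Delta|\,\|\Delta\|_\infty^2/(2t^2).$$

Test against a unit vector $\chi\in\mathcal V_M$, and apply Lemma 1 to $\chi\Delta$ and $|\chi\Delta|$. This gives

$$\|\Pi_Mf-\mathbb Eg_+\|\le\Big(\tfrac{299}{300}+ChM+Cc_1(1+hM)\Big)\delta.$$

Also $\|f-\Pi_Mf\|\le\sqrt Q\,C_1^{-s}\delta$.

For the random part, each summand $\phi_k1_A\psi_t/\kappa$ is bounded by $t/\kappa$ and has second moment at most $C/J$. Since $na\ge n/K\ge\ell^2$, Bernstein's inequality bounds the deviation of every coefficient by $C\ell/\sqrt{nJ}$ w.h.p. By (2.5),

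$$\|g_+-\mathbb Eg_+\|^2\le CM\ell^5/(NJ)=o(\delta^2).$$

Projection onto $\mathcal F\cap\mathcal V_M$ does not increase the distance to $\Pi_Mf$. Choose $C_1$ large and then $c_1$ small. □

The pilot scheme is valid with arbitrarily small mesh, and satisfies (3.1) when $t_0$ is large. So, unless the algorithm stops in line 1, the pilot satisfies w.h.p.

$$\|f-g\|\le\delta\le\ell^CM_0^{-s},\qquad\|f-g\|_\infty^2\le\ell^CM_0^2/N.\tag{3.2}$$

**Theorem 1.** *Under (2.2), for every $B\ge1$ and $f\in\mathcal F$, Algorithm 1 satisfies*

$$\mathbb E\|g^{(r)}-f^{(r)}\|^2\le\ell^C\big((NJ_B)^{-\gamma}+B^{-2(s-r)}\big).$$

*Proof.* The loss is bounded, so exceptional events are negligible. If the algorithm stops in line 1, the claim follows from Lemmas 1 and 2. Otherwise $B\ge N^c$, and (3.2) gives $\|f-g\|_\infty=o(\tau)$.

For $t\ge\tau$, a residual in a cell of level $\sigma$ then lies in $[-2t,2t]$ with probability of order $\min(1,t/\sigma)$. This probability is at least $0.68$ if $\sigma\le t$, and at most $0.4$ if $\sigma\ge4t$. We drop the argument $t$ from $G,H,q$.

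*Step 1: residual schemes.* Let $\Lambda=\mathbb E(1+\sigma^2/t^2)^{-3/2}$. Then $2^{-3/2}G\le\Lambda\le H$ and $H\ge t$. Apply Bernstein's inequality first to the cells and then to the observations. W.h.p., both $\widehat H$ and $\int\min(1,t/\sigma(x))\,dx$ are of order $H$, and

$$|\widehat\Lambda-\Lambda|\le\frac\Lambda3+C\Big(\frac{\ell^2}K+\ell\sqrt{\frac Hn}+\frac{\ell^2}n\Big)=\frac\Lambda3+o(t\sqrt H),$$

by (2.2). Hence the scheme is recorded whenever $\Lambda\ge Ct\sqrt H$. If it is recorded, then $\Lambda\ge ct\sqrt H$ and $\Lambda/2\le\widehat\Lambda\le2\Lambda$.

In that case, partition $[0,1]$ into intervals of between $\lceil\ell^2/\Lambda\rceil$ and $2\lceil\ell^2/\Lambda\rceil$ cells. The averages of $\lambda$ lie in $[\Lambda/2,2\Lambda]$ w.h.p. The information satisfies $J\asymp\Lambda^2/(t^2H)\ge cGq/t^2$. Since $t^2J\le C\Lambda$, the scheme is valid with

$$h\le C\ell^2/(Kt^2J).\tag{3.3}$$

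*Step 2: list schemes.* W.h.p., every nominee with $\sigma_j\le t$ is accepted, and none with $\sigma_j\ge4t$ is. On a recorded list, therefore, $17^{-3/2}\le\lambda\le1$. The scheme is valid with mesh $2/P$, and $J=4P/(Kt^2)$. So (3.3) holds again.

Put $\alpha=\min(G,\rho,\rho mq)$ and suppose $\alpha\ge t^2$. Then $\alpha K\ge N^\eta$. Choose powers of two with

$$\tfrac12\alpha K\ell^{-11}<P\le\alpha K\ell^{-11},\qquad\ell^2/G\le D<2\ell^2/G.$$

This search is among those run. The expected sum of $\min(1,t/\sigma_j)$ over a batch is at most

$$H(2PD\ell^3/m+1)\le4B/\ell^6+1.$$

Two applications of Chernoff's bound show that w.h.p. each batch has at most $C(B/\ell^6+\ell^2)$ nominees. Thus the search is not abandoned.

W.h.p., each interval contains at least $\ell^2/2$ eligible cells with $\sigma_j\le t$. If $d$ of them lie in one batch, none of those $d$ is nominated with probability at most $(1-0.68d/K)^K\le e^{-0.68d}$. Multiplying over batches shows that the search succeeds w.h.p. Its information is at least $\alpha/(\ell^{11}t^2)$.

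*Step 3: the final refinement.* The supremum in (1.2) may be restricted to $[\tau,1]$. Restricting it to powers of two loses at most a factor of $8$, because $G$ is increasing and $H(2t)\le2H(t)$. The minimum in (1.2) is at most $Gq+\alpha$. By Steps 1 and 2, either $J_B\le\ell^C$, in which case the pilot is already accurate enough, or the selected scheme has $J\ge\ell^{-C}J_B$.

For any selected scheme, the first condition in (3.1) follows from (3.2). For the second, (2.2) and (3.3) give $h\le C\ell^2N^{-\eta}/(M_0J)$, whereas (2.5) gives $\delta^{1/s}\ge1/(M_0J)$. Lemma 2 therefore applies until (2.5) fails. Lemma 1 converts the final error into the stated bound. □

### 3.2. The lower bound

Fix the random string of an algorithm. Let the observations arrive according to a Poisson process on the time interval $[0,1)$, with mean count $N'=N+N^{3/4}$. The algorithm uses the first $N$ arrivals and keeps a counter. It then has at most $e^\beta$ states, where

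$$\beta=B\ln2+\ln(N+1).$$

There are fewer than $N$ arrivals with probability at most $e^{-c\sqrt N}$. We may project the output onto the ball of radius $\sqrt Q$, so this event is negligible.

Fix any $f$ and any basis function $\phi$. Write $y_i-f(x_i)=\xi_iR_i$, where $R_i\ge0$ and $\xi_i=\pm1$. Let $\mathcal M$ consist of the $\sigma_j$, the arrival times, and all the $x_i$ and $R_i$. The signs are uniform and independent of $\mathcal M$. For an $\mathcal M$-measurable vector $w$, define the seminorm

$$\|w\|_*^2=\mathbb E\Big(\mathbb E\Big[\sum_iw_i\xi_i\ \Big|\ S_{\rm end},\mathcal M\Big]\Big)^2\ \le\ \mathbb E\sum_iw_i^2.\tag{3.4}$$

The score of a statistic is the conditional mean of the full score. So the Fisher information of $S_{\rm end}$ at $f$ in direction $\phi$ satisfies

$$\mathrm{Fish}(f,\phi)\le\|w\|_*^2,\qquad w_i=\phi(x_i)R_i/\sigma_{j_i}^2.\tag{3.5}$$

**Lemma 3.** *Partition time into fixed blocks. For a block $b$, let $S$ be its initial state, and let $\mathcal D$ consist of its arrival times, $x_i$ and $R_i$. There are matrices $\Gamma_b=\Gamma_b(S,\mathcal D)$ with $0\preceq\Gamma_b\preceq\mathrm{Id}$ and $\operatorname{tr}\Gamma_b\le2\beta$ such that, for every $\mathcal M$-measurable $w$,*

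$$\|w\|_*^2\le\sum_b\mathbb E\,w_b^T\Gamma_bw_b.$$

*Proof.* Let $S'$ be the final state of the block. Put $\bar\xi_b=\mathbb E[\xi_b\mid S,S',\mathcal D]$ and $\Gamma_b=\mathbb E[\bar\xi_b\bar\xi_b^T\mid S,\mathcal D]$.

Given $\mathcal M$, fixing all the boundary states imposes a separate constraint on the signs of each block. The conditional mean of $\sum_iw_i\xi_i$ is then $\sum_bw_b^T\bar\xi_b$. Given $\mathcal M$ and the boundary states up to $S$, the vector $\bar\xi_b$ has mean zero and second moment matrix $\Gamma_b$. The terms are therefore orthogonal, and Jensen's inequality gives the claimed bound.

Jensen's inequality also gives $\Gamma_b\preceq\mathrm{Id}$. For fixed $(S,\mathcal D)$, Pinsker's inequality and independence of the signs give $\operatorname{tr}\Gamma_b\le2\sum_iI(\xi_i;S')\le2\beta$. □

Here $I$ denotes mutual information. We use the Donsker–Varadhan inequality in the form

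$$\mathbb EF(S,z)\le I(S;z)+\mathbb E_S\ln\mathbb E_{z'}e^{F(S,z')},\tag{3.6}$$

where $z'$ is a copy of $z$ independent of $(S,z)$. The next lemma combines (3.6) with a Hanson–Wright type bound, and records a form of Shearer's inequality.

**Lemma 4.** *Let $z=(z_j)$ have independent coordinates, and let $S$ be any finite-valued variable.*

*(i) Suppose each $z_j$ lies in an interval of length $1$, and $\mathbb P(z_j\ne z_j')\le a_j$. If $d=z-\mathbb Ez$ and $0\preceq\Gamma(S)\preceq\mathrm{Id}$, then*

$$\mathbb E\,d^T\Gamma d\le4I(S;z)+4\,\mathbb E\sum_ja_j\Gamma_{jj}.$$

*(ii) If a random set $\mathcal U$ is independent of $(S,z)$ and contains each index with probability at most $\mu$, then $I(S;z_{\mathcal U}\mid\mathcal U)\le\mu I(S;z)$.*

*Proof.* (i) Fix $\Gamma$ and let $D=\operatorname{diag}|z_j-z_j'|$. Symmetrize, and then use $e^{|x|^2/4}=\mathbb Ee^{\langle Z,x\rangle/\sqrt2}$ for a standard Gaussian vector $Z$, together with $\cosh x\le e^{x^2/2}$. This gives

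$$\mathbb Ee^{d^T\Gamma d/4}\le\mathbb Ee^{(z-z')^T\Gamma(z-z')/4}\le\mathbb E\det\big(\mathrm{Id}-\tfrac12D\Gamma D\big)^{-1/2}\le\mathbb Ee^{\operatorname{tr}(D\Gamma D)/2}.$$

The last quantity is at most $\prod_j\big(1+a_j(e^{\Gamma_{jj}/2}-1)\big)\le\exp\sum_ja_j\Gamma_{jj}$. Apply (3.6).

(ii) By independence, $I(S;z_j\mid z_A)\le I(S;z_j\mid z_{<j})$ whenever $A\subseteq\{1,\dots,j-1\}$. Use the chain rule and average over $\mathcal U$. □

We next bound how quickly an algorithm can find precise cells.

**Lemma 5.** *Let $K\le N$. Suppose cell $j$ has level $\sigma_j^{(u_j)}$, where the numbers $\sigma_j^{(1)}\le\sigma_j^{(0)}$ are fixed and the $u_j$ are independent Bernoulli variables with means $p_j$. Assume each $p_j$ is zero or at least $N^{-3}$, and*

$$\frac{p_j}{1-p_j}\cdot\frac{\sigma_j^{(0)}}{\sigma_j^{(1)}}\le\bar q.\tag{3.7}$$

*Let $\mathcal J$ consist of all arrival times and cell indices. Then the state $S$ at any fixed time satisfies*

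$$I(u;S\mid\mathcal J)\le C\ell m\bar q\beta.$$

*Proof.* Condition on the number $\nu$ of earlier arrivals, so that $S=S_\nu$. Of $\mathcal J$, only $j_1,\dots,j_\nu$ matter. Write $Z_i=(x_i,y_i)$. Let $i^+$ be the next arrival up to $\nu$ in the cell $j_i$, or $\nu+1$ if there is none.

*Step 1: one cell.* Fix the indices, a cell $j$ with $p=p_j>0$, and the other labels $u_{-j}$. If $j$ is not visited, $S$ is independent of $u_j$. Otherwise let its visits be $i_1<\dots<i_d$, and put $Y_0=S_{i_1-1}$ and $Y_a=S_{i_a^+-1}$. Thus $Y_d=S$.

Given $u_j=e$, the sequence $Y$ is a Markov chain with law $\mathbb P_e$ and kernels $T_a^e$. Its initial law does not depend on $e$, and its kernels depend on $e$ only through the law of $Z_{i_a}$. The density of $Z_{i_a}$ under $e=1$ is at most $L=\sigma_j^{(0)}/\sigma_j^{(1)}$ times its density under $e=0$. Convexity of relative entropy gives

$$\mathrm{KL}\big(T_a^1(\cdot\mid y)\,\|\,T_a^0(\cdot\mid y)\big)\le L\,I(Z_{i_a};Y_a\mid Y_{a-1}=y,\ u_j=0).$$

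Stop the chain when the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of its path first exceeds $2$, or at $d$ if this never happens. Let $E$ be the event that the ratio exceeds $2$. Let $\mathcal K$ be the relative entropy of the stopped path under $\mathbb P_1$ with respect to $\mathbb P_0$. Before stopping the ratio is at most $2$, so the chain rule gives

$$\mathcal K\le2L\sum_aI(Z_{i_a};Y_a\mid Y_{a-1},\ u_j=0).$$

The function $x\ln x-x+1$ is nonnegative, and is at least $x/6$ for $x\ge2$. Hence $\mathbb P_1(E)\le6\mathcal K$.

The stopped path carries at most $p\mathcal K$ information about $u_j$. On $E$, the posterior probability $p'$ of $u_j=1$ is at least $p$, so the remaining entropy of $u_j$ is at most $p'\ln(e/p)$. The rest of the path therefore adds at most $p\,\mathbb P_1(E)\ln(e/p)$. By (3.7),

$$I(u_j;S)\le C\ell p\mathcal K\le C\ell\bar q\sum_aI(Z_{i_a};Y_a\mid Y_{a-1},u_j).$$

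*Step 2: all cells.* Independence gives $I(u;S\mid\mathcal J)\le\sum_jI(u_j;S\mid u_{-j},\mathcal J)$. For $i\le k$, let $\iota(i,k)$ be the value of $I(Z_i;S_k\mid S_{i-1},u)$ for the given indices. It depends only on $j_1,\dots,j_k$. Step 1 yields

$$I(u;S\mid\mathcal J)\le C\ell\bar q\ \mathbb E\sum_i\iota(i,i^+-1).$$

Given $u$ and the indices, the $Z_i$ are independent. Thus $\iota(i,k)=I(Z_i;S_k\mid Z_{<i},u)$, and $\sum_{i\le k}\iota(i,k)\le\beta$. For $k<\nu$, the event $i^+=k+1$ has probability at most $1/K$ given $j_1,\dots,j_k$. The expectation above is therefore at most $\beta(\nu/K+1)$. Average over $\nu$. □

To pass from Fisher information to risk, define

$$C_*=\frac{\big(Q(2s+1)\big)^{1-\gamma}}{2r+1}\Big(\frac{s-r}{\pi(s+r+1)}\Big)^\gamma.$$

For $V>0$, put $\nu_k=(1-(\omega_k/W)^{s-r})_+$ and $\vartheta_k^2=V\nu_k/(1-\nu_k)$, with $W$ chosen so that $\sum_k\omega_k^{2s}\vartheta_k^2=Q$. As $V\to0$, Riemann sums give $W\asymp V^{-1/(2s+1)}$ and

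$$V\sum_k\omega_k^{2r}\nu_k^2+QW^{-2(s-r)}=V\sum_k\omega_k^{2r}\nu_k\sim C_*V^\gamma.\tag{3.8}$$

**Lemma 6.** *Suppose $\mathrm{Fish}(f,\phi_k)\le1/V$ for all $f$, $k$ and $B$-bit algorithms, where $N^{-3}\le V\le C/N$. Then $\mathcal R_N(B)\ge(1-o(1))C_*V^\gamma$.*

*Proof.* We use the van Trees inequality [21]. It states that, for a smooth compactly supported prior of Fisher information $F_0$ and a regular model of Fisher information at most $F$, the Bayes squared error is at least $1/(F+F_0)$.

Fix a small $\epsilon_0>0$. Let $\zeta_k$ be independent with a common smooth compactly supported density, with $\mathbb E\zeta_k^2\le1-\epsilon_0$ and Fisher information at most $1+2\epsilon_0$. A smoothly truncated Gaussian density will do. Put $\theta_k=\vartheta_k\zeta_k$.

The sum $\sum_k\omega_k^{2s}\theta_k^2$ has $O(W)$ terms of size $O(1/W)$. By Hoeffding's inequality, the probability that $f\notin\mathcal F$ is exponentially small in $W$, and the loss on that event is bounded. The functions $\phi_k^{(r)}/\omega_k^r$, $k\ge2$, are orthonormal. Applying van Trees to each coordinate bounds the Bayes risk below by $(1+2\epsilon_0)^{-1}V\sum_{k\ge2}\omega_k^{2r}\nu_k$. Use (3.8) and let $\epsilon_0\to0$. □

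**Theorem 2.** *If $K\le N$ and $N^{-1/2}\le\sigma\le1$ almost surely, then for every $B\ge1$,*

$$\mathcal R_N(B)\ge\ell^{-C}(NJ_B)^{-\gamma}+cB^{-2(s-r)}.$$

*Proof.* For the second term, take $M$ a large multiple of $B$. By the Varshamov–Gilbert bound, there are $2^{B+1}$ functions $\sum_{M<k\le2M}\pm cM^{-s-1/2}\phi_k$ in $\mathcal F$ whose $r$th derivatives are $cM^{r-s}$ apart. For a fixed random string there are at most $2^B$ outputs. So half of these derivatives are at distance at least $cM^{r-s}/2$ from every output.

For the first term, note that $1\le J_B\le N$. By Lemma 6, it suffices to show that $\|w\|_*^2\le\ell^CNJ_B$ for the vector in (3.5).

Split $w$ into $O(\ell)$ vectors $w^t$, where $t$ is a power of two and $w^t$ keeps the entries with $\sigma_{j_i}\in(t/2,t]$. Fix $t$ and put $p=\mathbb P(t/2<\sigma\le t)\le G$. By (3.4), $\|w^t\|_*^2\le CNp/t^2$. This is enough if $p<N^{-2}$ or $q\ge1/3$. In the remaining case we prove

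$$\|w^t\|_*^2\le\ell^CNt^{-2}\big(Gq+\rho\min(1,mq)\big)+\ell^C.\tag{3.9}$$

The two bounds and the triangle inequality then finish the proof.

*Step 1: reduction to two levels per cell.* Let $u_j=1\{t/2<\sigma_j\le t\}$, and define pairs independently as follows.

- If $\sigma_j\le t/2$, put $\sigma_j^{(0)}=\sigma_j^{(1)}=\sigma_j$.
- If $u_j=1$, put $\sigma_j^{(1)}=\sigma_j$, and draw $\sigma_j^{(0)}$ from the probability law $(t/\sigma)1\{\sigma>t\}\,G(d\sigma)/(H-G)$.
- If $\sigma_j>t$, put $\sigma_j^{(0)}=\sigma_j$, and draw $\sigma_j^{(1)}$ from the law $G$ conditioned on $(t/2,t]$.

Let $\mathcal A$ be the collection of pairs. Given $\mathcal A$, the $u_j$ are independent. The odds of $u_j=1$ are zero in the first case, and $pt/(\sigma_j^{(0)}(H-G))$ otherwise. Since $2p/(H-G)\le3q$, the hypotheses of Lemma 5 hold with $\bar q=3q$.

The entries of $w^t$ with $R_i>t\ell$ contribute $o(1)$ by (3.4). The rest of the vector is $(c_iu_{j_i})_i$, where $c_i$ is determined by $(\mathcal A,x_i,R_i)$ and $|c_i|\le C\ell/t$.

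*Step 2: separation of repeated visits.* A dyadic time block of length $2^{-k}$ visits each cell $\mu_k=2^{-k}N'/K$ times on average. Choose $k_0$ with $1/2<\mu_{k_0}\le1$. The *depth* of an arrival is the least $k\ge k_0$ for which it is the only visit to its cell in its block of length $2^{-k}$.

Choose $k_1=O(\ell)$ with $\mu_{k_1}\le N^{-2}$. By (3.4), depths above $k_1$ contribute at most $C\ell^2$. It remains to treat each of the $O(\ell)$ other depths.

Fix such a depth $k$, write $\mu=\mu_k$, and apply Lemma 3 with blocks of length $2^{-k}$. For one block, let $\mathcal U$ be the set of cells visited and $\mathcal S$ the set visited exactly once. If $k>k_0$, let $v_j$ indicate a visit to cell $j$ during the sibling block. If $k=k_0$, put $v_j=1$.

In both cases the $v_j$ are independent of one another and of $(\mathcal A,u,\mathcal D)$, and $\mathbb Ev_j\le2\mu$. The entries of depth $k$ in the block form the vector $w_b=(c_jv_ju_j)_{j\in\mathcal S}$, where a cell of $\mathcal S$ is identified with its visit.

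*Step 3: one block.* Given $(\mathcal A,\mathcal D,v)$, the $u_j$ are independent, with means $\hat u_j$ say. For $j\in\mathcal S$ only one magnitude has been seen, so (3.7) gives $\hat u_j\le3q$. Therefore

$$\mathbb E\sum_{j\in\mathcal S}\hat u_j^2\le3qK\mu p.$$

Split $w_b$ into its conditional mean and its centered part, and apply Lemma 4(i) conditionally to the latter. This gives

$$\mathbb E\,w_b^T\Gamma w_b\le\frac{C\ell^2}{t^2}\Big(qK\mu p+I(S;u_{\mathcal S}\mid\mathcal A,\mathcal D,v)+q\,\mathbb E\sum_{j\in\mathcal S}v_j\Gamma_{jj}\Big).\tag{3.10}$$

The set $\mathcal U$ is independent of $(S,u,v,\mathcal A)$. Given $(\mathcal A,\mathcal U,u_{\mathcal U})$, the data $\mathcal D$ are independent of $(S,v)$. The chain rule and Lemma 4(ii) thus give

$$I(S;u_{\mathcal S}\mid\mathcal A,\mathcal D,v)\le I(S;u_{\mathcal U}\mid\mathcal A,\mathcal U,v)\le\mu I(S;u\mid\mathcal A,v).$$

The vector $v$ is a function of $\mathcal J$, which is independent of $(u,\mathcal A)$. So, by Lemma 5,

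$$I(S;u\mid\mathcal A,v)\le I(S;u\mid\mathcal A,\mathcal J)\le\beta\min(1,C\ell mq).$$

The same independence, with Lemma 4(ii) applied to the pairs $(u_j,v_j)$, gives

$$I(S;v_{\mathcal S}\mid\mathcal A,\mathcal D)\le I(S;(u,v)_{\mathcal U}\mid\mathcal A,\mathcal U)\le\mu\beta.$$

Now (3.6), applied conditionally on $(\mathcal A,\mathcal D)$, yields

$$\mathbb E\sum_{j\in\mathcal S}v_j\Gamma_{jj}\le\mu\beta+2\mu\,\mathbb E\sum_{j\in\mathcal S}(e^{\Gamma_{jj}}-1)\le9\mu\beta.$$

Since $q\le\min(1,mq)$, the right side of (3.10) is at most

$$C\ell^3t^{-2}K\mu\Big(Gq+\frac\beta K\min(1,mq)\Big).$$

There are $N'/(K\mu)$ blocks, and $\beta\le C\ell B$. Summing over blocks, and using the triangle inequality over depths, proves (3.9). □

### 3.3. The minimax risk

**Theorem 3.** *Uniformly over all $K$ and $G$ satisfying (2.2), and all $B\ge1$,*

$$\ell^{-C}\le\frac{\mathcal R_N(B)}{(NJ_B)^{-2(s-r)/(2s+1)}+B^{-2(s-r)}}\le\ell^C.$$

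*The lower bound holds for randomized algorithms that know $G$. The upper bound is attained, for all $r<s$ at once, by a deterministic algorithm that does not know $G$.*

*Proof.* Condition (2.2) implies the hypotheses of Theorem 2. Combine Theorems 1 and 2. □

**Remark 2.** For unlimited memory, (1.2) becomes $\sup_tG(t)/t^2$. This is within a factor $C\ell$ of the known-variance information $\mathbb E\sigma^{-2}$. A level $t$ with $q(t)\le1/2$ makes its full contribution once $B$ is of order

$$KG(t)+K^2H(t)/N.$$

The first term is the number of cells at or below that level. The second is the memory needed to find them in time.

## 4. Weight selection and exact constants

In this section $G$ is fixed, known, and supported on $[\sigma_-,1]$ with $\sigma_->0$. Constants may depend on $G$. Define

$$\psi_*(y)=y\,\mathbb E[\sigma^{-2}\mid\sigma\varepsilon=y],\qquad J_{\rm mix}=\mathbb E\psi_*(\sigma\varepsilon)^2,\qquad J_{\rm or}=\mathbb E\sigma^{-2}.$$

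The function $\psi_*$ weights an observation by its own residual, and $J_{\rm mix}$ is the Fisher information of the scale mixture $\sigma\varepsilon$. We have $1\le J_{\rm mix}\le J_{\rm or}$. By Jensen's inequality, $J_{\rm mix}<J_{\rm or}$ unless $G$ is a point mass.

**Theorem 4.** *Let $G$ be as above. Suppose $N^\eta M_0\le K\le N^{1-\eta}$ and $B\ge M_0\ell^2$.*

*(a) If $B/K\to0$, then $\mathcal R_N(B)\sim C_*(NJ_{\rm mix})^{-\gamma}$.*

*(b) If $B/K\to\infty$, then $\mathcal R_N(B)\sim C_*(NJ_{\rm or})^{-\gamma}$.*

*(c) If $\liminf B/K>0$ and $G$ is not a point mass, then $\limsup N^\gamma\mathcal R_N(B)<C_*J_{\rm mix}^{-\gamma}$.*

*Proof. Step 1: lower bounds.* By (3.4) and (3.5), the Fisher information is at most $N'J_{\rm or}$. Lemma 6 gives the lower bound in (b).

In case (a), $\beta/K\to0$. Use $\lceil m\sqrt{K/\beta}\rceil$ equal time blocks, so that each visits a cell at most $2\sqrt{\beta/K}$ times on average. Put $w_i^0=\phi(x_i)\psi_*(R_i)$. Then $\|w^0\|_*^2\le N'J_{\rm mix}$.

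Fix $R_*\ge1$, and write $w-w^0=d+d'$. Here $d$ keeps the arrivals that have $R_i\le R_*$ and are the only visit to their cell in their block. Given $\mathcal D$, the entries of $d$ in a block are independent, centered and bounded by $CR_*$. Lemmas 3 and 4(i) bound the contribution of a block by $CR_*^2\beta$. Together with (3.4), this gives

$$\|d\|_*^2\le CR_*^2N\sqrt{\beta/K},\qquad\|d'\|_*^2\le CN\Big(\sqrt{\beta/K}+\mathbb E\,\varepsilon^21\{|\varepsilon|>R_*\}\Big).$$

Let $N\to\infty$ and then $R_*\to\infty$. The Fisher information is at most $(1+o(1))NJ_{\rm mix}$, uniformly in $f$, $\phi$ and the algorithm. Lemma 6 gives the lower bound in (a).

*Step 2: the weights.* Compute the pilot $g$, which satisfies (3.2). Fix $\epsilon_0\in(0,1/2)$ and $L\in\{1,2,\dots,\infty\}$, and put $\zeta=1/L$. For every $L$th cell (none if $L=\infty$) we store a weight $\widehat w_j$ with

$$|\widehat w_j-\sigma_j^{-2}|\le\epsilon_0.$$

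To obtain the weights, treat these cells in $\lceil\ell^2\rceil$ batches, with $\lceil K\ell^3\rceil$ observations per batch. In each cell, record the frequency of residuals in $[-1,1]$. W.h.p. these frequencies are uniformly within $o(1)$ of $\mathbb P(|\varepsilon|\le1/\sigma_j)$. Invert this function of $\sigma_j$ and round. This uses $o(N)$ observations and $O(K/\ell)$ temporary bits. The table occupies $O(\zeta K\ln(1/\epsilon_0))$ bits.

Let $\Psi_j(y)=\widehat w_jy$ in stored cells and $\Psi_j=\psi_*$ in the others. Since $|\Psi_j(y)|\le C|y|$, differentiation of the Gaussian density gives, uniformly for $|z|\le1$,

$$\mathbb E_\varepsilon\Psi_j(z+\sigma_j\varepsilon)=\lambda_jz+O(z^2),\qquad\mathbb E_\varepsilon\Psi_j(z+\sigma_j\varepsilon)^2=b_j+O(|z|),$$

with $0\le\lambda_j,b_j\le C$. In a stored cell, $\lambda_j=\widehat w_j$ and $b_j=\sigma_j^{-2}+O(\epsilon_0)$. In any other cell, $\lambda_j=\mathbb E_\varepsilon[\psi_*(\sigma_j\varepsilon)\varepsilon/\sigma_j]$, and both $\lambda_j$ and $b_j$ have mean $J_{\rm mix}$.

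Partition $[0,1]$ into intervals of order $N^{\eta/2}$ cells, so that the mesh satisfies $hM_0\le CN^{-\eta/2}$. On each interval, let $\kappa(x)$ be the average over its cells of $\widehat w_j$ for stored cells and $J_{\rm mix}$ for the others. Put $J^\zeta=\zeta J_{\rm or}+(1-\zeta)J_{\rm mix}$. By Hoeffding's inequality, w.h.p. the interval averages satisfy

$$\frac{\bar\lambda}\kappa=1+O(\ell N^{-\eta/4}),\qquad\frac{\bar b}{\kappa^2}\le\frac1{J^\zeta}+C\zeta\epsilon_0+o(1).\tag{4.1}$$

*Step 3: the estimator.* From the remaining $n'=(1-o(1))N$ observations compute, for $k\le M=\lceil CM_0\rceil$,

$$\tilde\theta_k=\langle g,\phi_k\rangle+\frac1{n'}\sum_i\phi_k(x_i)\frac{\Psi_{j_i}(y_i-g(x_i))}{\kappa(x_i)}.$$

W.h.p. all summands are bounded by $N$, so $O(M_0\ell)=o(B)$ bits suffice.

Condition on the $\sigma_j$, the pilot and the table. By Lemma 1, (3.2) and (4.1), the bias vector of $\tilde\theta$ has Euclidean norm at most

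$$\ell^CM_0^{-s}\big(N^{-\eta/4}+hM_0+\|f-g\|_\infty\big)=o(M_0^{-s}).$$

Lemma 1 applied to $\phi_k^2$ bounds every variance by

$$V=\big(1/J^\zeta+C\zeta\epsilon_0+o(1)\big)/N.$$

Output $\sum_k\nu_k\tilde\theta_k\phi_k^{(r)}$, projected onto the ball of radius $\sqrt Q$. Its variance is at most $V\sum_k\omega_k^{2r}\nu_k^2$, and its squared bias is at most $(1+o(1))QW^{-2(s-r)}$, both before projection. By (3.8), its risk is at most $(1+o(1))C_*V^\gamma$.

For (a), take $\zeta=0$. For (b), take $\zeta=1$ and let $\epsilon_0\to0$ after $N\to\infty$. For (c), note that $1/J_{\rm mix}-1/J^\zeta\ge c\zeta$. Choose $\epsilon_0$ with $C\epsilon_0<c$, and then choose $\zeta>0$ small enough for the table to fit. □

Thus, for $M_0\ell^2\le B=o(K)$, no use of past data to learn the weights improves asymptotically on weighting each observation by its own residual. Any positive number of bits per cell does improve on it, unless the noise is homoscedastic.

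## 5. An illustrative example

Take $s=2$, $r=0$ and $K=\lfloor N^{19/20}\rfloor$. Let $\sigma=N^{-1/4}$ with probability $N^{-3/8}$, and $\sigma=1$ otherwise. Condition (2.2) holds with $\eta=1/20$. Evaluating (1.2) gives

$$J_B\asymp1+\min\{N^{1/8},\,BN^{-21/40}\}.$$

Theorem 3 yields four regimes.

**Table 1.** Minimax risk, up to logarithmic factors.

| Memory | Risk | Limiting factor |
|---|---|---|
| $B\le N^{1/5}$ | $B^{-4}$ | storing the reconstruction |
| $N^{1/5}\le B\le N^{21/40}$ | $N^{-4/5}$ | too few precise cells can be found to matter |
| $N^{21/40}\le B\le N^{26/40}$ | $(BN^{19/40})^{-4/5}$ | speed of the search |
| $B\ge N^{26/40}$ | $N^{-9/10}$ | the data |

The reconstruction in the last row has about $N^{9/40}$ coefficients, and the complete list of precise cells has about $N^{23/40}$ entries. A memory just large enough to hold both attains only $N^{-21/25}$. Reaching the known-variance rate $N^{-9/10}$ takes about $N^{26/40}$ bits.

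## 6. An application in inverse problems

Consider, as in [1], the identification of a coefficient $c(x)$ in $f'+cf=z$, where $z$ is known and bounded. Suppose $s\ge2$, $f\in\mathcal F$, and $f\ge f_->0$ for a known $f_-$. From the output $g$ of Algorithm 1, put

$$\widehat c=\frac{z-g'}{\max(g,f_-)}.$$

Since $f'$ is bounded, $\|\widehat c-c\|$ is at most a constant multiple of $\|g'-f'\|+\|g-f\|$. Under (2.2), Theorem 1 therefore gives

$$\mathbb E\|\widehat c-c\|^2=O\Big(\ell^C\big((NJ_B)^{-2(s-1)/(2s+1)}+B^{-2(s-1)}\big)\Big),$$

without knowledge of $\sigma$ or $G$.

## 7. Conclusions

Under (2.2), the effect of unknown cellwise heteroscedasticity on one-pass reconstruction is described, up to logarithmic factors, by the single quantity $J_B$. Learning the weights can cost polynomially more memory than storing the weights and the reconstruction together. For a fixed law of noise levels, the exact minimax constant changes at memory proportional to the number of cells.

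We have not determined the powers of the logarithm in Theorem 3, the exact constant when $B/K$ has a finite positive limit, or the risk when noise levels fall below the bound in (2.2).

## References

1. L. Hu, A weighted online regularization for a fully nonparametric model with heteroscedasticity, *AIMS Math.*, **8** (2023), 26991–27008.
2. J. Zhang, J. Cheng, M. Zhong, A Tikhonov regularization based algorithm for scattered data with random noise, arXiv:2105.00747.
3. R. J. Carroll, Adapting for heteroscedasticity in linear models, *Ann. Statist.*, **10** (1982), 1224–1233.
4. P. M. Robinson, Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form, *Econometrica*, **55** (1987), 875–891.
5. S. Efromovich, M. Pinsker, Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression, *Statist. Sinica*, **6** (1996), 925–942.
6. S. Efromovich, Nonparametric regression with the scale depending on auxiliary variable, arXiv:1308.2809.
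7. J. Neyman, E. L. Scott, Consistent estimates based on partially consistent observations, *Econometrica*, **16** (1948), 1–32.
8. Y. Liang, H. Yuan, Learning entangled single-sample Gaussians in the subset-of-signals model, *Proc. COLT*, 2020.
9. S. Compton, G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, *Proc. STOC*, 2024.
10. S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.
11. Y. Zhu, J. Lafferty, Quantized nonparametric estimation over Sobolev ellipsoids, arXiv:1503.07368.
12. T. Zhang, N. Simon, A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, arXiv:2104.00846.
13. M. Quan, Z. Lin, Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.
14. Z. Wu, Z. Wang, M. Deng, The cost of working memory in streaming mean estimation, arXiv:2610.39540.
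15. L. P. Barnes, Y. Han, A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, *J. Mach. Learn. Res.*, **21** (2020), no. 236.
16. Z. Lyu, Z. Huang, Optimal sample complexity for streaming entropy estimation, arXiv:2612.32352.
17. M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, *Proc. STOC*, 2016.
18. M. Braverman, S. Garg, D. P. Woodruff, The coin problem with applications to data streams, *Proc. FOCS*, 2020.
19. S. Lovett, J. Zhang, Streaming lower bounds and asymmetric set-disjointness, *Proc. FOCS*, 2023.
20. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Probl. Inf. Transm.*, **16** (1980), 120–133.
21. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1** (1995), 59–79.
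22. E. N. Belitser, B. Y. Levit, On minimax filtering over ellipsoids, *Math. Methods Statist.*, **4** (1995), 259–273.
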